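\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\varphi}}
\newcommand{\up}{\overline{\varphi}}
\numberwithin{equation}{section}

\begin{document}
\title{Solving a linear program in an optimal dimension-free\\ number of Newton steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
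\maketitle

\begin{abstract}
This paper determines how many regularized Newton steps are needed to solve a linear program when the count may not depend on the dimension. Otemissov and Abdikarimova reach a primal-dual point with residuals at most $\epsilon$ in $O(\epsilon^{-3/2})$ steps, provided that the optimal set is bounded. We give a method that solves one linear system of the same form per iteration, needs no boundedness assumption, and stops after $O(1+(R_1/\epsilon)^{1/2})$ iterations, where $R_p$ is the $\ell_p$ distance from the starting point to the optimal set. The best exponent available from acceleration techniques is $2/3$, with logarithmic factors. More generally, if the violation of the sign constraints is measured in $\ell_q$, $q\ge2$, the method needs $O(1+(R_p/\epsilon)^{1/(1+1/p-1/q)})$ iterations for all $p\in[1,2]$ at once, with an absolute constant and without knowing $R_p$. In particular, it minimizes the cubic merit function of Otemissov and Abdikarimova at the rate $O(R_1^3/k^5)$, against $O(R_2^3/k^{7/2})$ for accelerated Newton methods. These bounds are cases of one formula that holds for arbitrary symmetric norms of the distance and the violation. We prove that, for every such pair of norms, the formula is optimal up to an absolute constant among deterministic methods that use diagonally regularized Newton systems.
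\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the standard primal-dual pair of linear programs
\begin{align}
&\min\; c^Tx \quad\text{subject to}\quad Ax=b,\;\; x\ge0, \tag{P}\label{eq:P}\\
&\max\; b^T\lambda \quad\text{subject to}\quad A^T\lambda+s=c,\;\; s\ge0, \tag{D}\label{eq:D}
\end{align}
with data $A\in\R^{m\times n}$ ($m<n$), $b\in\R^m$ and $c\in\R^n$. We collect the variables in $z=(x,\lambda,s)$, denote the primal-dual optimal set by $Z^*$, and write $R_p$ for the $\ell_p$ distance from a given starting point $z^0$ to $Z^*$.

The cost of a second-order method for this pair is governed by the number of linear systems that it solves. If the problem is very large, or if a good starting point is at hand, one would like this number to depend on the distance to $Z^*$ and on the accuracy, and on nothing else. We call such a bound \emph{dimension-free}.

\paragraph{Historical overview.}
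Interior Point Methods (IPMs), which took off with the work of Karmarkar~\cite{Kar84}, gain a digit of accuracy in $O(\sqrt n)$ Newton steps~\cite{Ren88}. Lee and Sidford~\cite{LS14} replaced $\sqrt n$ by $\sqrt m$, up to logarithmic factors. Recently, Otemissov and Abdikarimova~\cite{OA25} obtained a bound in which the dimension does not appear. They rewrite \eqref{eq:P} and \eqref{eq:D} as the unconstrained minimization of a convex merit function $f_q$, recalled in \eqref{eq:MF}, and apply to $f_3$ the Levenberg-Marquardt rule of Mishchenko~\cite{Mis23}. Their main result \cite[Theorem~3.2]{OA25} says that, if $Z^*$ is nonempty and bounded, then $O(\epsilon^{-3/2})$ iterations produce a point with
\begin{equation}\label{eq:goal}
|c^Tx-b^T\lambda|\le\epsilon,\quad \|Ax-b\|_2\le\epsilon,\quad \|A^T\lambda+s-c\|_2\le\epsilon,\quad x_j,s_j\ge-\epsilon\ \text{ for all $j$}.
\end{equation}

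\subsection{Dimension-free bounds from convex optimization}
Several general techniques already improve the exponent $3/2$, and they set the benchmark for this paper.

\paragraph{Accelerated Newton methods.}
A convex function with a $1$-Lipschitz Hessian can be minimized at the rate $O(R_2^3/k^{7/2})$ in the number $k$ of Hessian evaluations \cite{MS13,KG22,CHJJS22}, and this rate is optimal for that class \cite{ASS19}. Applied to $f_3$, it gives \eqref{eq:goal} with exponent $6/7$.

\paragraph{Ball acceleration.}
Carmon et al.~\cite[Corollary~15]{CJJJLST20} solve $\ell_\infty$ regression with $(R_2/\epsilon)^{2/3}$ linear systems, up to factors that are polylogarithmic in the dimension and the accuracy. Their method minimizes a maximum of affine functions, so it also applies to \eqref{eq:goal}. The same exponent appears in recent work on separating hyperplanes \cite{KOS26}, and it is the best one that we know of for \eqref{eq:goal}.

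\paragraph{Non-Euclidean distances.}
Contreras, Guzm\'an and Mart\'inez-Rubio~\cite{CGM24} extended both techniques to $\ell_p$ norms. For $p\le2$ their exponents remain $7/2$ and $2/3$. In first-order optimization, on the other hand, an $\ell_1$ bound is known to help when smoothness is Euclidean: Ouyang~\cite{Ouy26} minimizes a convex quadratic over an $\ell_1$ ball at the rate $O(1/k^3)$ instead of $O(1/k^2)$. See also Loginov et al.~\cite{Log26}, who study this mismatch of norms for general convex functions.

\subsection{Our contributions}
What is the best possible dimension-free bound? We answer this question up to an absolute constant. Our method (Algorithm~\ref{alg:outer}) achieves \eqref{eq:goal} in
\[
O\Big(1+\min_{1\le p\le2}(R_p/\epsilon)^{p/(p+1)}\Big)
\]
iterations whenever $Z^*$ is nonempty. Table~\ref{tab:rates} compares this with the earlier bounds.

\begin{table}[h]
\centering
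\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
 & to reach \eqref{eq:goal} & to reach $f_3\le\epsilon$\\ \hline
Levenberg-Marquardt \cite{OA25}, $Z^*$ bounded & $\epsilon^{-3/2}$ & $\epsilon^{-1/2}$\\
accelerated Newton \cite{MS13,KG22,CHJJS22} & $(R_2/\epsilon)^{6/7}$ & $(R_2^3/\epsilon)^{2/7}$\\
ball acceleration \cite{CJJJLST20} & $(R_2/\epsilon)^{2/3}\cdot\mathrm{polylog}$ & \\ \hline
Algorithm~\ref{alg:outer}, bound for $p=2$ & $(R_2/\epsilon)^{2/3}$ & $(R_2^3/\epsilon)^{2/7}$\\
Algorithm~\ref{alg:outer}, bound for $p=1$ & $(R_1/\epsilon)^{1/2}$ & $(R_1^3/\epsilon)^{1/5}$
\end{tabular}
\caption{Iteration bounds for small $\epsilon$. In each column the last two bounds hold for the same run, and both are optimal.}
\label{tab:rates}
\end{table}

\paragraph{Strengths.} The results have the following strengths.
\begin{enumerate}
\item The bounds contain no dimension, condition number or logarithm. The starting point is arbitrary, $Z^*$ may be unbounded, and the distance to $Z^*$ need not be known.
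\item An iteration solves one linear system of the form used in \cite[Section~3.3]{OA25}.
\item Distance and violation may be measured in any two symmetric norms (Theorem~\ref{thm:main}). The method does not depend on the first of them.
\item For every pair of symmetric norms there is a matching lower bound (Theorem~\ref{thm:lower}). In particular, a dimension-free bound for $\ell_p$ distance and $\ell_q$ violation exists if and only if $p\le2\le q$.
\end{enumerate}

\paragraph{Weaknesses.} They also have limitations.
\begin{enumerate}
\item For a fixed dimension and $\epsilon\to0$, the bounds of IPMs are smaller.
\item The method is not a descent method for $f_q$. It treats the sign constraints through shifted logarithms and returns an average of its iterates.
\item The analysis assumes exact arithmetic, the lower bound covers deterministic methods only, and we report no experiments.
\end{enumerate}

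\paragraph{Addressing the first weakness.}
Restarting the method gives a bound that is logarithmic in $1/\epsilon$ and grows with the square root of a Hoffman constant (Corollary~\ref{cor:linear}). Even without restarts, our bound can be polynomially smaller than all of those above. Suppose that $m$ is proportional to $n$, that $R_1$ and $R_2$ are of order one, and that $\epsilon=n^{-3/4}$. The bounds for IPMs and for ball acceleration are then both about $n^{1/2}$, while ours is $O(n^{3/8})$.

\paragraph{Addressing the second weakness.}
Some change of method is necessary. Lemma~\ref{lem:LM} shows that the exponent $3/2$ is exact for the method analysed in \cite{OA25}, already for $m=1$ and $n=2$.

\paragraph{Sources of the ideas.}
Shifted logarithmic barriers are classical \cite{Fre91,Pol92}, and Gill and Zhang~\cite{GZ24} shift the dual variables as well. Our damped steps and their analysis follow Nesterov and Nemirovskii~\cite{NN94}. Our potential is a Bregman distance to a solution, as in the analysis of proximal methods \cite{CT93}, and the update of the shifts can be viewed as a nonlinear relative of Douglas-Rachford splitting \cite{LM79}. Separating the large entries of a solution from the small ones is also the starting point of \cite{Ouy26}. The lower bound uses a resisting oracle \cite{NY83}. The ingredients that we believe to be new are the clipped update of the shifts, with its dimension-free estimate in Lemma~\ref{lem:shift}, and hard instances that fit any two symmetric norms.

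\subsection{Outline}
Section~\ref{sec:merit} recalls the merit function, shows that the bound of \cite{OA25} is tight for their method, and introduces the function that describes the optimal rate. Section~\ref{sec:newton} presents our method, proves its rate and discusses the linear system. Section~\ref{sec:lower} proves the lower bound. Sections~\ref{sec:summary} and~\ref{sec:future} contain a summary and open questions.

\subsection{Notation and definitions}
Products, quotients, powers, minima and inequalities of vectors are taken entrywise. We write $v_+=\max\{v,0\}$, $\one$ for the vector of ones, and $v^{\oplus K}$ for the concatenation of $K$ copies of $v$. The violation of the sign constraints at $z=(x,\lambda,s)$ is
\[
\viol(z):=\big((-x)_+,(-s)_+\big).
\]

\begin{definition}
A \emph{symmetric norm} is a norm on the finitely supported real sequences that is invariant under permutations and sign changes of the entries. It applies to vectors of any length by padding with zeros.
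\end{definition}

Examples are the $\ell_p$ norms and the sum of the $k$ largest absolute values. By convexity, a symmetric norm does not increase when entries are decreased in absolute value, or when the entries in a group are all replaced by their mean. Throughout, $\|\cdot\|_\X$ and $\|\cdot\|_\Y$ are symmetric norms. The first measures distance and the second measures violation.

\section{The merit function}\label{sec:merit}
A point $z\in\R^{2n+m}$ belongs to $Z^*$ exactly when
\begin{equation}\label{eq:OC}\tag{OC}
Mz=r\ \text{ and }\ \viol(z)=0,\qquad\text{where}\quad
M=\begin{pmatrix}c^T&-b^T&0\\ A&0&0\\ 0&A^T&I\end{pmatrix},\quad
r=\begin{pmatrix}0\\ b\\ c\end{pmatrix}.
\end{equation}
In this notation the merit function of \cite{OA25} is
\begin{equation}\label{eq:MF}\tag{MF}
f_q(z)=\frac12\|Mz-r\|_2^2+\frac1{q(q-1)}\|\viol(z)\|_q^q,\qquad 2<q<\infty.
\end{equation}
It is convex and its zero set is $Z^*$. Its Hessian is $H:=M^TM$ plus a nonnegative diagonal matrix, and for $q=3$ the Hessian is $1$-Lipschitz \cite[Lemma~2.7]{OA25}. We control the two terms of \eqref{eq:MF} separately.

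\begin{definition}
For $\epsilon_0,\epsilon>0$, a point $z$ is an \emph{$(\epsilon_0,\epsilon)$-solution} if $\|Mz-r\|_2\le\epsilon_0$ and $\|\viol(z)\|_\Y\le\epsilon$.
\end{definition}

For $\Y=\ell_\infty$, an $(\epsilon,\epsilon)$-solution satisfies \eqref{eq:goal}. For $\Y=\ell_q$, an $(\epsilon^{1/2},\epsilon^{1/q})$-solution satisfies $f_q(z)\le\epsilon$.

\subsection{The limit of the Levenberg-Marquardt rule}
The method analysed in \cite[Theorem~3.2]{OA25} is
\begin{equation}\label{eq:LM}
z^{k+1}=z^k-\big(\nabla^2f_3(z^k)+\mu^kI\big)^{-1}\nabla f_3(z^k),\qquad \mu^k=\sqrt{\|\nabla f_3(z^k)\|_2/2}.
\end{equation}

\begin{lemma}\label{lem:LM}
For all $R,\epsilon>0$ there are a linear program with $m=1$, $n=2$ and a unique primal-dual solution, and a starting point with $R_1=R+4\epsilon$, for which \eqref{eq:LM} needs at least $(R/\epsilon)^{3/2}/22$ iterations to reach \eqref{eq:goal}.
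\end{lemma}
\begin{proof}
Take $A=(4\epsilon/R,\,-1)$, $b=4\epsilon$ and $c=(0,\sqrt\epsilon)$. The only solution is $x^*=(R,0)$, $\lambda^*=0$, $s^*=c$. Start from $x^0=(0,-4\epsilon)$, $\lambda^0=0$, $s^0=c$, so that $f_3(z^0)=56\epsilon^3/3$.

The step length $l_k=\|z^{k+1}-z^k\|_2$ is at most $\|\nabla f_3(z^k)\|_2/\mu^k=2\mu^k$. Since the Hessian is positive semidefinite and $1$-Lipschitz,
\[
f_3(z^{k+1})-f_3(z^k)\le-\mu^kl_k^2+l_k^3/6\le-l_k^3/3 .
\]
Hence $\sum_kl_k^3\le56\epsilon^3$. A point satisfying \eqref{eq:goal} has $(4\epsilon/R)x_1\ge3\epsilon+x_2\ge2\epsilon$, that is, $x_1\ge R/2$. If it is reached in $K$ steps, H\"older's inequality gives $(R/2)^3\le(\sum_{k<K}l_k)^3\le56K^2\epsilon^3$.
\end{proof}

\subsection{The rate function}
For a positive integer $K$ define
\begin{equation}\label{eq:rate}
\lo(K):=\inf_{\|v\|_2=1}\|v^{\oplus K}\|_\X,\qquad
\up(K):=\sup_{\|v\|_2=1}\|v^{\oplus K}\|_\Y,\qquad
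\E(K):=\frac{\up(K)}{K\,\lo(K)},
\end{equation}
where $v$ ranges over vectors of all lengths. We set $\E(K)=\infty$ if $\lo(K)=0$ or $\up(K)=\infty$. Every symmetric norm satisfies $\|v\|\le\|v^{\oplus K}\|\le K\|v\|$, so $\E$ is either always finite or always infinite. For $\X=\ell_p$ and $\Y=\ell_q$,
\begin{equation}\label{eq:ratepq}
\E(K)=K^{-(1+1/p-1/q)}\ \text{ if } p\le2\le q,\qquad \E(K)=\infty\ \text{ otherwise}.
\end{equation}
We will show that $\E(K)$ is, up to absolute constants, the smallest violation per unit of initial distance that $K$ Newton steps can guarantee. We need three of its properties.

\begin{lemma}\label{lem:norms}
Suppose that $\E$ is finite. Let $K,T$ be positive integers and let $v$ be a vector.
\begin{enumerate}
\item[(i)] If $\|v\|_\infty\le1$ and $\|v\|_2^2\le4T$, then $\|v\|_\Y\le3\up(T)$.
\item[(ii)] If $\|v\|_\X\le\frac23\lo(T)$, then $\|v\|_\infty\le T$ and $\sum_j\min\{|v_j|,v_j^2/2\}\le T$.
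\item[(iii)] $\E(2K)\le\E(K)/2$, and $\E(T)\le\sqrt2\,\E(K)$ whenever $K\le T\le2K$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) and (ii) we may assume that $v$ is nonnegative and nonincreasing. Pad it with zeros and cut it into consecutive groups of $T$ entries.

(i) Let $\omega_i$ be the largest entry of group $i$. Then $\omega_1\le1$, and $T\omega_{i+1}^2$ is at most the sum of squares in group $i$. Thus $\|\omega\|_2^2\le5$ and $\|v\|_\Y\le\|\omega^{\oplus T}\|_\Y\le\sqrt5\,\up(T)$.

(ii) Let $\omega_i$ be the mean of group $i$. Then $\lo(T)\|\omega\|_2\le\|\omega^{\oplus T}\|_\X\le\|v\|_\X$, so $\|\omega\|_2\le2/3$. The first group has sum $T\omega_1\le2T/3$, which also bounds $\|v\|_\infty$. The entries of group $i+1$ are at most $\omega_i$, so the other groups contribute at most $T\|\omega\|_2^2/2\le2T/9$.

(iii) Both $\lo$ and $\up$ are nondecreasing. From $v^{\oplus2K}=(v^{\oplus2})^{\oplus K}$ and $\|v^{\oplus2}\|_2=\sqrt2\|v\|_2$ we get $\lo(2K)\ge\sqrt2\,\lo(K)$ and $\up(2K)\le\sqrt2\,\up(K)$. Both claims follow.
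\end{proof}

\section{Regularized Newton method with moving shifts}\label{sec:newton}
We first treat a normalized problem. Let $F(u)=\frac12\|Bu-\bar r\|_2^2$, where $B$ is any matrix, and suppose that $F(u^*)=0$ for some unknown $u^*\ge0$. Given $u^0\ge0$ and $T\ge1$, we look for a point $\bar u\ge-\one/T$ with $F(\bar u)\le1$. The linear program is reduced to this problem in Section~\ref{sec:rate}.

\subsection{Shifted regularization}
For positive vectors $a$ and $d$, which we call shifts, the minimizer of the function $F(u)+d^Tu-\sum_j\log(a_j+u_j)$ solves
\begin{equation}\label{eq:center}
(a+u)\,(d+\nabla F(u))=\one.
\end{equation}
An IPM would drive the right-hand side to zero. Algorithm~\ref{alg:inner} keeps it fixed and moves the shifts instead. The initial shifts make the barrier terms stationary at $u^0$, so a coordinate that is already correct costs nothing in the analysis. The shift $a_j$ acts as a budget. A negative $u_j$ uses up part of it, and it always stays positive, so the average of the $u_j$ cannot be very negative.

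\begin{algorithm}[t]
\caption{Regularized Newton method with moving shifts}\label{alg:inner}
\begin{algorithmic}[1]
\State Given $F$, $u^0\ge0$ and $T\ge1$, set $a=\one$, $d=\one/(\one+u^0)$, $h=0$, $U=0$ and $\tau=0$.
\While{$\tau<T$}
\State Let $\hat w=d+h$ and $\hat u=\one/\hat w-a$. Compute
\begin{equation}\label{eq:newton}
u=\hat u-\big(\nabla^2F+\diag(\hat w^2)\big)^{-1}\big(\nabla F(\hat u)-h\big),\qquad e=(\nabla F(u)-h)/\hat w.
\end{equation}
\If{$\|e\|_2>1/4$}\Comment{damped step}
\State $h\gets h+\hat we/(1+\|e\|_2)$.
\Else\Comment{shift step}
\State $h\gets\nabla F(u)$.
\State Let $\bar y=\min\{a+u,\one\}$ and $\bar w=\min\{d+h,\one\}$.
\State Let $\Delta a=\bar y-a$ and $\Delta d=\bar w-d$.
\State Let $\rho=\|(\Delta a/\bar y,\ \Delta d/\bar w)\|_2$ and $\alpha=1/(8+8\rho)$.
\State $a\gets a+\alpha\Delta a$, \ $d\gets d+\alpha\Delta d$, \ $U\gets U+\alpha u$, \ $\tau\gets\tau+\alpha$.
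\EndIf
\EndWhile
\State \Return $\bar u=U/\tau$.
\end{algorithmic}
\end{algorithm}

The vector $h$ estimates the gradient in \eqref{eq:center}, and \eqref{eq:newton} is a Newton step with one regularization parameter per coordinate. Since $F$ is quadratic, \eqref{eq:newton} says that $\nabla F(u)-h=-\hat w^2(u-\hat u)$. Therefore, in every iteration,
\begin{equation}\label{eq:identity}
y:=a+u=(\one-e)/\hat w,\qquad w:=d+\nabla F(u)=\hat w(\one+e),\qquad yw=\one-e^2.
\end{equation}
Below, a superscript $+$ marks the value of a variable at the end of an iteration.

\begin{lemma}\label{lem:defined}
Algorithm~\ref{alg:inner} maintains $0<a\le\one$, $0<d\le\one$ and $d+h>0$. A shift step is never followed by a damped step.
\end{lemma}
\begin{proof}
The inequalities hold initially. A damped step gives $d+h^+=\hat w\,(\one+e/(1+\|e\|_2))>0$. In a shift step $y,w>0$ by \eqref{eq:identity}, so $a^+$ and $d^+$ are convex combinations of vectors with entries in $(0,1]$. Put $\xi=\alpha\Delta a/y$ and $\zeta=\alpha\Delta d/w$. Then $\|(\xi,\zeta)\|_2\le\alpha\rho\le1/8$, and so $\hat w':=d^++h^+=w(\one+\zeta)>0$. Moreover, $\hat w'(a^++u)=(\one-e^2)(\one+\xi)(\one+\zeta)$, which gives
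\[
\|\one-\hat w'(a^++u)\|_2\le\|e^2\|_2+\|\xi+\zeta\|_2+\|\xi\zeta\|_2\le\frac1{16}+\frac{\sqrt2}8+\frac1{128}<\frac14 .
\]
Let $u'$ and $e'$ be computed in the next iteration. By \eqref{eq:identity},
\[
e'+\hat w'(u'-u)=\one-\hat w'(a^++u).
\]
The two terms on the left have inner product $(\nabla F(u')-\nabla F(u))^T(u'-u)\ge0$. Hence $\|e'\|_2<1/4$.
\end{proof}

We measure progress with the convex function $\psi(t)=t-1-\log t\ge0$. Define
\[
V(a,d):=\sum_j\Big[\psi(a_j)+\psi\big(d_j(1+u_j^*)\big)\Big],\qquad
V_0:=\sum_j\psi\Big(\frac{1+u_j^*}{1+u_j^0}\Big),
\]
so that $V_0$ is the initial value of $V$. The $j$th term of $V_0$ is the error at $1+u_j^*$ of the tangent to $-\log$ at $1+u_j^0$. On $[1,\infty)$, the first derivative of $-\log$ lies in $[-1,0)$ and the second is at most $1$. Therefore
\begin{equation}\label{eq:V0}
V_0\le\sum_j\min\big\{|u_j^*-u_j^0|,\ (u_j^*-u_j^0)^2/2\big\}.
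\end{equation}

\begin{lemma}\label{lem:damped}
Algorithm~\ref{alg:inner} takes at most $40V_0$ damped steps.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:defined}, all damped steps occur while $a$ and $d$ have their initial values. Let $t=1/(1+\|e\|_2)$. Since $\nabla F(u)=B^TB(u-u^*)$, we have $h=B^T\eta$, where $\eta$ starts at $0$ and is updated by $\eta^+=\eta+t\Delta\eta$ with $\Delta\eta=B(u-u^*)-\eta$. Note that $B^T\Delta\eta=\hat we$. The quantity
\[
W=\tfrac12\|\eta\|_2^2+\sum_j\psi\big((d_j+h_j)(1+u_j^*)\big)
\]
is nonnegative and starts at $V_0$. In a damped step its first term changes by at most
\[
t\,\Delta\eta^T(\eta+\Delta\eta)=t(\hat we)^T(u-u^*),
\]
and its second term changes by $t(\hat we)^T(\one+u^*)-\sum_j\log(1+te_j)$. We add these and use $\hat w(\one+u)=\one-e$, which is \eqref{eq:identity} with $a=\one$:
\begin{align*}
W^+-W&\le-t\|e\|_2^2+\sum_j\big[te_j-\log(1+te_j)\big]\\
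&\le-t\|e\|_2^2+\frac{t^2\|e\|_2^2}{2(1-t\|e\|_2)}=-\frac{\|e\|_2^2}{2(1+\|e\|_2)}<-\frac1{40}.
\end{align*}
The second inequality uses $\xi-\log(1+\xi)\le\xi^2/(2-2|\xi|)$ for $|\xi|<1$.
\end{proof}

The next lemma is the central estimate. It shows that a shift step either advances $\tau$ by a constant or decreases $V$ by a constant, whatever the dimension.

\begin{lemma}\label{lem:shift}
Every shift step satisfies
\[
V(a^+,d^+)-V(a,d)+2\alpha F(u)\le\frac58\alpha-\frac1{32}.
\]
\end{lemma}
\begin{proof}
In this proof $h$ stands for $\nabla F(u)$. Since $\psi(d_j(1+u_j^*))=\psi(d_j)+d_ju_j^*-\log(1+u_j^*)$,
\begin{equation}\label{eq:Vchange}
V(a^+,d^+)-V(a,d)=\sum_j\big[\psi(a_j^+)-\psi(a_j)+\psi(d_j^+)-\psi(d_j)\big]+\alpha\,\Delta d^Tu^*.
\end{equation}
We have $\bar y-a^+=(1-\alpha)\Delta a$ and $1/\bar y_j-1=(1/y_j-1)_+$. Convexity of $\psi$ then gives
\begin{equation}\label{eq:a}
\frac{\psi(a_j^+)-\psi(a_j)}\alpha\le\Delta a_j\Big(1-\frac1{a_j^+}\Big)
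=-\Delta a_j\Big(\frac1{y_j}-1\Big)_+-(1-\alpha)\frac{(\Delta a_j)^2}{a_j^+\bar y_j},
\end{equation}
and in the same way
\begin{equation}\label{eq:d}
\frac{\psi(d_j^+)-\psi(d_j)}\alpha\le-\Delta d_j\Big(\frac1{w_j}-1\Big)_+-(1-\alpha)\frac{(\Delta d_j)^2}{d_j^+\bar w_j}.
\end{equation}
For the last term of \eqref{eq:Vchange}, the inequalities $\Delta d\le h$ and $u^*\ge0$ give
\begin{equation}\label{eq:ustar}
\Delta d^Tu^*\le h^Tu^*=h^Tu-2F(u).
\end{equation}
Now $u=\Delta a+(y-\one)_+$ and $h=\Delta d+(w-\one)_+$. By \eqref{eq:identity}, $y_j$ and $w_j$ cannot both exceed $1$. Hence
\begin{equation}\label{eq:hu}
h^Tu=\Delta a^T\Delta d+\Delta a^T(w-\one)_++\Delta d^T(y-\one)_+.
\end{equation}

The last two terms of \eqref{eq:hu} nearly cancel the linear terms in \eqref{eq:a} and \eqref{eq:d}. Indeed, \eqref{eq:identity} implies
\[
\big|(w_j-1)_+-(1/y_j-1)_+\big|\le|w_j-1/y_j|\le e_j^2/\bar y_j,\qquad
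\big|(y_j-1)_+-(1/w_j-1)_+\big|\le e_j^2/\bar w_j,
\]
so these four terms, summed over $j$, add up to at most
\[
\sum_je_j^2\big(|\Delta a_j|/\bar y_j+|\Delta d_j|/\bar w_j\big)\le2\rho\|e\|_2^2\le\rho/8 .
\]
To handle the quadratic terms, let
\[
G=\sum_j\bigg[\frac{(\Delta a_j)^2}{a_j^+\bar y_j}+\frac{(\Delta d_j)^2}{d_j^+\bar w_j}\bigg].
\]
All denominators are at most $1$, so $\Delta a^T\Delta d\le G/2$. Also $a_j^+\le\bar y_j+|\Delta a_j|\le(1+\rho)\bar y_j$, and likewise $d_j^+\le(1+\rho)\bar w_j$, so $G\ge\rho^2/(1+\rho)$.

Put $t=\rho/(1+\rho)$. Combining \eqref{eq:Vchange}--\eqref{eq:hu} with these bounds and $\alpha\le1/8$, we obtain
\[
V(a^+,d^+)-V(a,d)+2\alpha F(u)\le\alpha\Big[\frac\rho8-\Big(\frac12-\alpha\Big)G\Big]
\le\alpha\Big[\frac\rho8-\frac{3\rho^2}{8(1+\rho)}\Big]=\frac{t-3t^2}{64}.
\]
Finally, $t-3t^2=-2+5(1-t)-3(1-t)^2$ and $1-t=8\alpha$.
\end{proof}

\begin{theorem}\label{thm:inner}
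If $V_0\le T$, then Algorithm~\ref{alg:inner} stops within $95T$ iterations, and its output satisfies
\[
F(\bar u)\le1,\qquad\|(-\bar u)_+\|_\infty\le1/T,\qquad\|(-\bar u)_+\|_2^2\le4/T.
\]
\end{theorem}
\begin{proof}
Let $\alpha^i$ and $u^i$, $i\ge1$, be the values of $\alpha$ and $u$ in the $i$th shift step. After $k$ shift steps, Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:sum}
V(a,d)+2\sum_{i=1}^k\alpha^iF(u^i)+\frac k{32}\le V_0+\frac58\tau.
\end{equation}
Since $\tau\le T+1/8$ throughout, $k\le32V_0+20T+3$. With Lemma~\ref{lem:damped}, the number of iterations is at most $72V_0+20T+3\le95T$.

At termination $\tau\ge T\ge V_0$, so the right-hand side of \eqref{eq:sum} is at most $2\tau$. Convexity of $F$ gives $F(\bar u)\le1$. In each shift step $u\ge\Delta a$, so $U\ge a-\one$ and $(-\bar u)_+\le(\one-a)/\tau$. The bound in $\ell_\infty$ follows from $a>0$. Since $\psi(t)\ge(1-t)^2/2$ on $(0,1]$, we also have $\|\one-a\|_2^2\le2V(a,d)\le4\tau$, which gives the bound in $\ell_2$.
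\end{proof}

\subsection{Global convergence and its rate}\label{sec:rate}
To solve \eqref{eq:OC}, we rescale the variables by a factor $\sigma$, give the free variable $\lambda$ a distant lower bound, and double $T$ until the run succeeds. This is Algorithm~\ref{alg:outer}. An iteration of it means an iteration of Algorithm~\ref{alg:inner}. For $\Y=\ell_q$ with $q\ge2$, the scale is $\sigma=\epsilon T^{1-1/q}/3$.

\begin{algorithm}[t]
\caption{Solving the primal-dual pair}\label{alg:outer}
\begin{algorithmic}[1]
\State Given $z^0=(x^0,\lambda^0,s^0)\in\R^{2n+m}$, the norm $\|\cdot\|_\Y$ and tolerances $\epsilon_0,\epsilon>0$.
\For{$T=1,2,4,\dots$}
\State Let $\sigma=\epsilon T/(3\up(T))$ and $z(u)=\sigma u+(0,\ \lambda^0-\sigma T\one,\ 0)$.
\State Let $F(u)=\|Mz(u)-r\|_2^2/\epsilon_0^2$ and $u^0=\big((x^0)_+/\sigma,\ T\one,\ (s^0)_+/\sigma\big)$.
\State Run Algorithm~\ref{alg:inner} on $(F,u^0,T)$ for at most $95T$ iterations.
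\State If it returns $\bar u$ and $z(\bar u)$ is an $(\epsilon_0,\epsilon)$-solution, \Return $z(\bar u)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:P} and \eqref{eq:D} have an optimal solution $z^*$ with $\|z^*-z^0\|_\X\le R$, and that the function $\E$ in \eqref{eq:rate} is finite. Let $K$ be a positive integer with
\[
7R\,\E(K)\le\epsilon.
\]
Then, for every $\epsilon_0>0$, Algorithm~\ref{alg:outer} returns an $(\epsilon_0,\epsilon)$-solution after at most $380K$ iterations in total.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:defined} does not use $u^*$, so every run of Algorithm~\ref{alg:inner} is well defined. Let $T$ be the power of two with $K\le T<2K$. The runs up to and including $T$ take at most $95(2T-1)\le380K$ iterations. It suffices to show that the run with this $T$ succeeds.

Define $u^*$ by $z(u^*)=z^*$, so that $F(u^*)=0$. Since $x^*,s^*\ge0$, we have $|u^*-u^0|\le|z^*-z^0|/\sigma$ entrywise. By Lemma~\ref{lem:norms}(iii),
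\[
\|u^*-u^0\|_\X\le\frac R\sigma=\frac{3R\,\E(T)}\epsilon\,\lo(T)\le\frac{3\sqrt2}7\,\lo(T)\le\frac23\,\lo(T).
\]
Lemma~\ref{lem:norms}(ii) gives $\|u^*-u^0\|_\infty\le T$. Thus the $\lambda$-part of $u^*$ is nonnegative too, and $u^*\ge0$. The same lemma and \eqref{eq:V0} give $V_0\le T$.

By Theorem~\ref{thm:inner}, the run returns a point $\bar u$ with $F(\bar u)\le1$, that is, $\|Mz(\bar u)-r\|_2\le\epsilon_0$. Moreover, $T(-\bar u)_+$ satisfies the hypotheses of Lemma~\ref{lem:norms}(i), so
\[
\|\viol(z(\bar u))\|_\Y\le\sigma\|(-\bar u)_+\|_\Y\le3\sigma\up(T)/T=\epsilon.\qedhere
\]
\end{proof}

Algorithm~\ref{alg:outer} uses neither $R$ nor $\|\cdot\|_\X$, so the theorem applies with the most favourable choice of both. Substituting \eqref{eq:ratepq} gives the bounds announced in the introduction.

\begin{corollary}\label{cor:pq}
Suppose that $Z^*$ is nonempty and let $\Y=\ell_q$ with $2\le q\le\infty$. For every $p\in[1,2]$, Algorithm~\ref{alg:outer} returns an $(\epsilon_0,\epsilon)$-solution within
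\[
380\Big(1+(7R_p/\epsilon)^{1/(1+1/p-1/q)}\Big)
\]
iterations. In particular, with absolute constants,
\begin{enumerate}
\item[(i)] it reaches \eqref{eq:goal} in $O\big(1+\min\{(R_1/\epsilon)^{1/2},(R_2/\epsilon)^{2/3}\}\big)$ iterations;
\item[(ii)] for $2<q<\infty$, it reaches $f_q(z)\le\epsilon$ in $O\big(1+(R_p^q/\epsilon)^{1/(q+q/p-1)}\big)$ iterations. For $q=3$ and $p=1$ this is $O\big(1+(R_1^3/\epsilon)^{1/5}\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:main} with $\X=\ell_p$. For (i), take $q=\infty$ and $\epsilon_0=\epsilon$. For (ii), use the tolerances $(\epsilon^{1/2},\epsilon^{1/q})$.
\end{proof}

\begin{rem}
The number of iterations does not depend on $\epsilon_0$. The equality constraints and the duality gap can therefore be met to any accuracy at no extra cost in iterations.
\end{rem}

Restarts turn a sublinear rate into a linear one, as they do for first-order methods \cite{AHLL23}. Let $\err(z)=\max\{\|Mz-r\|_2,\|\viol(z)\|_\infty\}$. If $Z^*$ is nonempty, Hoffman's theorem~\cite{Hof52} gives a finite $\kappa_p$ such that the $\ell_p$ distance from any $z$ to $Z^*$ is at most $\kappa_p\err(z)$.

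\begin{corollary}\label{cor:linear}
Suppose that $Z^*$ is nonempty and $\epsilon<\err(z^0)$. Call Algorithm~\ref{alg:outer} repeatedly from the current point $z$, with $\Y=\ell_\infty$ and both tolerances equal to $\err(z)/2$. For every $p\in[1,2]$, this reaches \eqref{eq:goal} within
\[
380\big(1+(14\kappa_p)^{p/(p+1)}\big)\,\big\lceil\log_2(\err(z^0)/\epsilon)\big\rceil
\]
iterations.
\end{corollary}
\begin{proof}
Each call at least halves $\err$, and its ratio of distance to tolerance is at most $2\kappa_p$. Apply Corollary~\ref{cor:pq}.
\end{proof}

\subsection{Solving the linear system}\label{sec:system}
In Algorithm~\ref{alg:outer} we have $\nabla^2F=2\sigma^2H/\epsilon_0^2$. The matrix in \eqref{eq:newton} is thus a positive multiple of $H+\diag(D_1,D_2,D_3)$, where $D_1$, $D_2$ and $D_3$ are positive diagonal matrices. This is the system treated in \cite[Section~3.3]{OA25}, where it is solved in $O(m^3+n^3)$ operations.

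For the lower bound we express it through the augmented system
\begin{equation}\label{eq:AS}\tag{AS}
D\xi+A^T\eta=v,\qquad A\xi-D'\eta=v',
\end{equation}
which has a unique solution $(\xi,\eta)$ for all positive diagonal $D$ and $D'$. Let $\chi=(c,-b,0)$. The matrix $H-\chi\chi^T+\diag(D_1,D_2,D_3)$ splits into an $x$-block and a $(\lambda,s)$-block. For a right-hand side $(g_x,g_\lambda,g_s)$, substitution shows that the two blocks are solved by \eqref{eq:AS} with
\begin{align*}
(D,D',v,v')&=(D_1,\ I,\ g_x,\ 0), & \Delta x&=\xi,\\
(D,D',v,v')&=(I+D_3^{-1},\ D_2,\ -D_3^{-1}g_s,\ -g_\lambda), & (\Delta\lambda,\Delta s)&=\big(\eta,\ D_3^{-1}(g_s+\xi)\big).
\end{align*}
The Sherman-Morrison formula restores the term $\chi\chi^T$. One Newton system therefore amounts to four systems \eqref{eq:AS}.

\section{Optimality of the rate}\label{sec:lower}
In this section we show that Theorem~\ref{thm:main} cannot be improved by more than a constant factor. We define the class of methods, construct a hard linear program in response to the queries of a given method, and then check that the method fails on it.

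\subsection{The lower bound}
\begin{definition}\label{def:method}
A \emph{Newton-type method} is a deterministic procedure that knows $m$, $n$, $b$, $c$, $z^0$, the norms, the tolerances and $R$, and that accesses $A$ only through queries of two kinds. A \emph{product query} $(\xi,\eta)$ returns $A\xi$ and $A^T\eta$. A \emph{solve query} $(D,D',v,v')$ returns the solution $(\xi,\eta)$ of \eqref{eq:AS}. The computation between queries is unrestricted, and the output may be any point.
\end{definition}

By Section~\ref{sec:system}, iteration \eqref{eq:LM} and Algorithm~\ref{alg:outer} are Newton-type methods with $O(1)$ queries per iteration.

\begin{theorem}\label{thm:lower}
Let $R,\epsilon_0,\epsilon>0$, and let $K$ be a positive integer with $R\,\E(K)>15\epsilon$. For every Newton-type method that makes fewer than $K$ queries, there are a linear program and a starting point $z^0$ such that $\|z^*-z^0\|_\X\le R$ for some $z^*\in Z^*$, but the output of the method is not an $(\epsilon_0,\epsilon)$-solution.
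\end{theorem}

\begin{corollary}\label{cor:optimal}
If $\E$ is infinite, no Newton-type method has a dimension-free bound. If $\E$ is finite, let $K_\epsilon$ be the least positive integer with $7R\,\E(K_\epsilon)\le\epsilon$. Then Algorithm~\ref{alg:outer} needs at most $380K_\epsilon$ iterations, and every Newton-type method needs at least $K_\epsilon/128-1$ queries in the worst case.
\end{corollary}
\begin{proof}
If $\E$ is infinite, Theorem~\ref{thm:lower} applies to every $K$. Otherwise it applies whenever $128K<K_\epsilon$, because Lemma~\ref{lem:norms}(iii) then gives $R\,\E(K)\ge128R\,\E(128K)>128\epsilon/7>15\epsilon$.
\end{proof}

A point satisfying \eqref{eq:goal} is a $(\sqrt3\epsilon,\epsilon)$-solution for $\Y=\ell_\infty$. A point with $f_q\le\epsilon$ is a $(\sqrt{2\epsilon},3\epsilon^{1/q})$-solution for $\Y=\ell_q$. Hence, for each $p$, all the bounds in Corollary~\ref{cor:pq} are optimal.

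\subsection{A hard linear program}
The hard program sends a flow $\beta$ through a chain of $K$ links. Each link can pass the flow on through nonnegative variables, or absorb part of it by making other variables negative. A query uncovers only one link. A method that has not reached the end of the chain must therefore absorb the whole flow.

We hide the links with the help of the following lemma, which is proved in Appendix~\ref{app:spike}. For a positive integer $Q$, call $g$ a \emph{spike} if one entry of $g$, its \emph{peak}, equals $1$, all other entries are at most $1/Q$ in absolute value, and $\|g\|_1\le3$.

\begin{lemma}\label{lem:spike}
Let $L=Q(2Q)^Q+Q+1$. For any collection of at most $Q$ vectors in $\R^L$ there is a spike orthogonal to all of them.
\end{lemma}

\paragraph{Parameters.}
Since $R\,\E(K)>15\epsilon$, there are an integer $S$ and nonnegative vectors $\omega,\omega'\in\R^S$ of Euclidean length $1$ such that
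\[
\varphi:=\|\omega^{\oplus K}\|_\X\quad\text{and}\quad\varphi':=\|(\omega')^{\oplus K}\|_\Y\quad\text{satisfy}\quad\frac{R\varphi'}{K\varphi}\ge15\epsilon.
\]
We may take $\omega'$ to maximize the norm $v\mapsto\|v^{\oplus K}\|_\Y$ over the Euclidean unit sphere of $\R^S$. A subgradient $\zeta$ of this norm at $\omega'$ satisfies $\zeta^T\omega'=\varphi'$ and $\zeta^Tv\le\|v^{\oplus K}\|_\Y\le\varphi'\|v\|_2$ for all $v$. This forces $\zeta=\varphi'\omega'$, and so
\begin{equation}\label{eq:norming}
\varphi'\,(\omega')^Tv\le\|v^{\oplus K}\|_\Y\qquad\text{for all }v\in\R^S.
\end{equation}
Set $\beta=R/(3\varphi)$, $Q=4KS$ and $\delta=\beta/Q$, and take $L$ from Lemma~\ref{lem:spike}. Note that
\begin{equation}\label{eq:beta}
K\epsilon/\varphi'\le\beta/5.
\end{equation}

\paragraph{The data.}
Let $m=K^2+2KSL$ and $n=m+1$. Partition $\{1,\dots,m\}$ so that each link $i=1,\dots,K$ owns one set $I_i$ of size $K$ and $2S$ sets of size $L$, which we call \emph{blocks}. A vector supported on a block is viewed as an element of $\R^m$ or of $\R^n$, as needed. Let $A_0\in\R^{m\times n}$ have the entry $1$ in position $(j,j)$ for each $j$ that lies in a block, and zeros elsewhere.

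Link $i$ is specified by a number $\gamma_i\in(0,1]$, a Euclidean unit vector $\pi_i\in\R^m$ supported on $I_i$, and one spike on each of its blocks. These spikes are labelled $g_{i1},\dots,g_{iS}$ and $g'_{i1},\dots,g'_{iS}$. Write $\hat g=g/\|g\|_2^2$ and define the linear forms
\begin{align*}
t_i(x)&=\sum_{l=1}^S\omega_l\,\hat g_{il}^Tx, & t'_i(x)&=\sum_{l=1}^S\omega'_l\,(\hat g'_{il})^Tx,\\
\mathrm{in}_i(x)&=t_i(x)-t'_i(x), & \mathrm{out}_i(x)&=t_i(x)+\gamma_it'_i(x),
\end{align*}
with $\mathrm{out}_0=0$. Define matrices $C_i$ and $A_k$ by
\begin{equation}\label{eq:Ci}
C_ix=\big(\mathrm{in}_i(x)-\mathrm{out}_{i-1}(x)\big)\pi_i-\sum_g(\hat g^Tx)\,g,\qquad A_k=A_0+\sum_{i=1}^kC_i,
\end{equation}
where $g$ runs over the $2S$ spikes of link $i$. The linear program and the starting point are
\[
A=A_K,\qquad b=\delta A_0\one+\beta\pi_1,\qquad c=0,\qquad z^0=(\delta\one,0,0).
\]
We fix $\pi_1$ in advance. Everything that the method knows is then fixed before its first query.

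\paragraph{Answering the queries.}
We construct link $k$ when the $k$th query arrives, and we answer that query with the matrix $A_k$. Let $(\xi^k,\eta^k)$ be the pair belonging to the query: its input for a product query, and its answer for a solve query. Let $(\xi^\circ,\eta^\circ)$ be the pair that would belong to it if the matrix were $A_0$.

For $k\ge2$, choose $\pi_k$ orthogonal to $\eta^1,\dots,\eta^{k-1}$. On each block of link $k$, choose a spike orthogonal to
\begin{equation}\label{eq:orth}
\one,\quad\xi^\circ,\quad\eta^\circ,\quad\xi^1,\dots,\xi^{k-1},\quad\eta^1,\dots,\eta^{k-1}.
\end{equation}
Lemma~\ref{lem:spike} allows this because $2K+1\le Q$. For a product query, label the spikes arbitrarily and set $\gamma_k=1$. For a solve query, give the spike $g$ on block $J$ the score
\[
\Gamma(g)=\hat g^T\big(D_J+P(D'_J)^{-1}P\big)^{-1}\hat g>0,\qquad P=I-g\hat g^T\in\R^{L\times L},
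\]
where the subscript $J$ denotes restriction to $J$. Label the $S$ spikes with the smallest scores $g_{k1},\dots,g_{kS}$, label the others $g'_{k1},\dots,g'_{kS}$, and set
\[
\gamma_k=\frac{\sum_l\omega_l^2\,\Gamma(g_{kl})}{\sum_l(\omega'_l)^2\,\Gamma(g'_{kl})}.
\]
Numerator and denominator are weighted means of scores, so $0<\gamma_k\le1$.

\begin{lemma}\label{lem:consistent}
For each $k\le K$, the answer to the $k$th query is correct for the final matrix $A$.
\end{lemma}
\begin{proof}
We first show that $\mathrm{out}_k(\xi^k)=0$. For a product query, $\xi^k=\xi^\circ$ is orthogonal to all spikes of link $k$, and the claim is clear.

For a solve query, let $g$ be the spike on a block $J$ of link $k$. Put $\nu=\omega_l$ if $g=g_{kl}$, and $\nu=-\omega'_l$ if $g=g'_{kl}$. The equations of \eqref{eq:AS} for $A_k$ with indices in $J$ are
\[
D_J\xi^k_J+P\eta^k_J+\nu(\pi_k^T\eta^k)\hat g=v_J,\qquad P\xi^k_J-D'_J\eta^k_J=v'_J.
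\]
By \eqref{eq:orth}, $P\xi^\circ_J=\xi^\circ_J$ and $P\eta^\circ_J=\eta^\circ_J$. Hence $(\xi^\circ_J,\eta^\circ_J)$ satisfies the same equations without the term in $\hat g$. Subtracting and eliminating $\eta^k_J-\eta^\circ_J$ gives
\[
\big(D_J+P(D'_J)^{-1}P\big)(\xi^k_J-\xi^\circ_J)=-\nu(\pi_k^T\eta^k)\hat g,
\qquad\text{so}\qquad\hat g^T\xi^k=-\nu\,\Gamma(g)\,\pi_k^T\eta^k.
\]
It follows that
\[
t_k(\xi^k)=-\pi_k^T\eta^k\sum_l\omega_l^2\,\Gamma(g_{kl}),\qquad
t'_k(\xi^k)=\pi_k^T\eta^k\sum_l(\omega'_l)^2\,\Gamma(g'_{kl}),
\]
and the choice of $\gamma_k$ gives $\mathrm{out}_k(\xi^k)=0$.

For $i>k$, the spikes of link $i$ are orthogonal to $\xi^k$ and $\eta^k$, and $\pi_i$ is orthogonal to $\eta^k$. Together with $\mathrm{out}_k(\xi^k)=0$, this gives $C_i\xi^k=0$ and $C_i^T\eta^k=0$ for all $i>k$. Thus $A\xi^k=A_k\xi^k$ and $A^T\eta^k=A_k^T\eta^k$, which proves the lemma for both kinds of query.
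\end{proof}

\subsection{Proof of the lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\Lambda>30KS\epsilon_0/\beta$. We run the method on the data $(\Lambda A,\Lambda b,0)$. Each query to $\Lambda A$ is answered by one query to $A$. For a solve query, we replace $(D',v')$ by $(D'/\Lambda^2,v'/\Lambda)$ and divide the resulting $\eta$ by $\Lambda$. We apply the construction above to these queries to $A$. By adding idle queries we may assume that there are exactly $K-1$ of them. If $z=(x,\lambda,s)$ is the output, we treat $(x,0)$ as a $K$th product query, so that
\begin{equation}\label{eq:last}
t_K(x)=t'_K(x)=0.
\end{equation}
By Lemma~\ref{lem:consistent}, the method does output $z$ on the final linear program.

\emph{There is a nearby solution.} Let $x^*=\delta\one+\beta\sum_{i,l}\omega_lg_{il}$. The spikes have disjoint supports and entries at least $-1/Q$, so $x^*\ge0$. They are orthogonal to $\one$, so $t_i(x^*)=\beta$ and $t'_i(x^*)=0$ for all $i$. Then \eqref{eq:Ci} gives $Ax^*=b$. Since $c=0$, the point $z^*=(x^*,0,0)$ is optimal.

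Each $g_{il}/3$ is a convex combination of signed coordinate vectors of its block. If every $g_{il}$ is replaced by such a coordinate vector, the sum $\sum_{i,l}\omega_lg_{il}$ has $\X$-norm $\varphi$. By convexity, $\|z^*-z^0\|_\X\le3\beta\varphi=R$.

\emph{The output is not accurate.} Suppose that $\|\viol(z)\|_\Y\le\epsilon$, and let $\varrho=Ax-b$. By \eqref{eq:Ci} and \eqref{eq:last},
\begin{equation}\label{eq:flow}
\sum_{i=1}^K\pi_i^T\varrho=\sum_{i=1}^K\big(\mathrm{in}_i(x)-\mathrm{out}_{i-1}(x)\big)-\beta=-\sum_{i=1}^K(1+\gamma_i)t'_i(x)-\beta.
\end{equation}
If $j$ is the peak of $g'_{il}$, row $j$ of $\varrho=Ax-b$ reads $-(\hat g'_{il})^Tx=\delta+\varrho_j-x_j$. Let $v^i\in\R^S$ list the values $(-x_j)_+$ at the peaks of $g'_{i1},\dots,g'_{iS}$. Then
\[
-t'_i(x)\le S\big(\delta+\|\varrho\|_2\big)+(\omega')^Tv^i,
\]
and the right-hand side is nonnegative. The mean $\bar v$ of $v^1,\dots,v^K$ satisfies $\|\bar v^{\oplus K}\|_\Y\le\|\viol(z)\|_\Y\le\epsilon$. So \eqref{eq:norming} and \eqref{eq:beta} give $K(\omega')^T\bar v\le\beta/5$. Inserting these bounds and $1+\gamma_i\le2$ into \eqref{eq:flow}, we get
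\[
\beta\le2KS\delta+3KS\|\varrho\|_2+2K(\omega')^T\bar v\le\frac\beta2+3KS\|\varrho\|_2+\frac{2\beta}5 .
\]
Hence $\|\varrho\|_2\ge\beta/(30KS)$, and $\|\Lambda Ax-\Lambda b\|_2>\epsilon_0$.
\end{proof}

\begin{rem}
The hard programs have exponentially many variables and an unbounded optimal set. Theorem~\ref{thm:lower} limits dimension-free bounds under the hypotheses of Theorem~\ref{thm:main}. It does not exclude better bounds that involve $m$ or $n$.
\end{rem}

\section{Summary}\label{sec:summary}
We have shown that $K$ diagonally regularized Newton steps can reduce the violation of the optimality conditions \eqref{eq:OC} to the order $R\,\E(K)$, and that no deterministic Newton-type method can guarantee more in all dimensions. Both statements hold up to absolute constants for every pair of symmetric norms. For the criterion of \cite{OA25}, the iteration bound drops from $O(\epsilon^{-3/2})$ to $O(\epsilon^{-1/2})$ and the boundedness assumption disappears. For their merit function $f_3$, the rate improves from $O(1/k^2)$ to $O(1/k^5)$. The cost of an iteration is of the same order as before.

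\section{Future work}\label{sec:future}
Several questions remain open.
\begin{itemize}
\item[-] \textbf{Randomized methods.} The construction in Section~\ref{sec:lower} adapts each link to the current query. We have not shown that the bound holds for methods that choose their regularization at random.
\item[-] \textbf{Practical steps.} The constants in Algorithm~\ref{alg:inner} were chosen to keep the proofs short. An implementation would call for longer steps and for an analysis of inexact solves.
\item[-] \textbf{Quadratic programs.} Equation \eqref{eq:center} is symmetric in $u$ and $\nabla F(u)$. This suggests an extension to nonnegative quadratic programs and monotone complementarity problems, where the gradient at a solution need not vanish.
\end{itemize}

\appendix
\section{Existence of spikes}\label{app:spike}
\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Write the given vectors as the rows of a matrix with columns $v_1,\dots,v_L$ and rank $k\le Q$. We need a spike in its kernel. If $k=0$, any coordinate vector will do.

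Otherwise, choose $k$ columns that span a parallelepiped of largest $k$-dimensional volume, and renumber so that they are $v_1,\dots,v_k$. By Cramer's rule, the coordinates of every column in this basis lie in $[-1,1]^k$. Divide this cube into $(2Q)^k$ cubes of side $1/Q$. There are more than $Q(2Q)^k$ nonbasic columns, so some $Q+1$ of them, say $v_{j_0},\dots,v_{j_Q}$, have their coordinates in the same small cube. Then
\[
v_{j_0}-\frac1Q\sum_{l=1}^Qv_{j_l}=\sum_{i=1}^k\theta_iv_i\qquad\text{with }|\theta_i|\le1/Q.
\]
Let $g$ have the entry $1$ at $j_0$, the entries $-1/Q$ at $j_1,\dots,j_Q$, the entries $-\theta_i$ at $i=1,\dots,k$, and zeros elsewhere. It lies in the kernel, and $\|g\|_1\le2+k/Q\le3$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AHLL23} D.~Applegate, O.~Hinder, H.~Lu and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.}, 201, 2023.
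\bibitem{ASS19} Y.~Arjevani, O.~Shamir and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178, 2019.
\bibitem{CHJJS22} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin and A.~Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. In \emph{NeurIPS}, 2022.
\bibitem{CJJJLST20} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T.~Lee, A.~Sidford and K.~Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.
\bibitem{CT93} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.}, 3, 1993.
\bibitem{CGM24} J.~P.~Contreras, C.~Guzm\'an and D.~Mart\'inez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987, 2024.
\bibitem{Fre91} R.~M.~Freund. Theoretical efficiency of a shifted-barrier-function algorithm for linear programming. \emph{Linear Algebra Appl.}, 152, 1991.
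\bibitem{GZ24} P.~E.~Gill and M.~Zhang. A projected-search interior-point method for nonlinearly constrained optimization. \emph{Comput. Optim. Appl.}, 88, 2024.
\bibitem{Hof52} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem{KOS26} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.
\bibitem{Kar84} N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4, 1984.
\bibitem{KG22} D.~Kovalev and A.~Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. In \emph{NeurIPS}, 2022.
\bibitem{LS14} Y.~T.~Lee and A.~Sidford. Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow. In \emph{FOCS}, 2014.
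\bibitem{LM79} P.-L.~Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\bibitem{Log26} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
\bibitem{Mis23} K.~Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem{MS13} R.~D.~C.~Monteiro and B.~F.~Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{NY83} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NN94} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
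\bibitem{OA25} A.~Otemissov and A.~Abdikarimova. Solving a linear program via a single unconstrained minimization. arXiv:2505.21232, 2025.
\bibitem{Ouy26} Y.~Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
\bibitem{Pol92} R.~Polyak. Modified barrier functions (theory and methods). \emph{Math. Program.}, 54, 1992.
\bibitem{Ren88} J.~Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. \emph{Math. Program.}, 40, 1988.
\end{thebibliography}

\end{document}
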